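# Multiclass Classification without Labels, Anchors, or Full Rank via Random Posterior Simplices

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiclass Classification without Labels (CWoLa) recovers $K$ latent classes from unlabeled mixtures when every class has an anchor region and the mixing matrix has rank $K$. We determine, at the population level, what can be recovered when both conditions are dropped. Suppose that the mixtures share their class-conditionals and span a space of dimension $r\le K$. A random simplex drawn from the whitened posterior cloud gives a classifier whose expected balanced accuracy, up to relabeling, is at least $\frac rK(1-75\varepsilon_r)$. Here $\varepsilon_r$ is the smallest mean error that a supervised classifier can have on its $r$ worst classes. The procedure does not use $K$. For $r\ge2$ and $\varepsilon<1-1/r$, no procedure guarantees more than $\frac rK(1-\varepsilon)$ over the models with $\varepsilon_r\le\varepsilon$. When $r=K\ge3$ and the balanced Bayes error is at most $\rho\le1/10$, we also find the minimax excess error up to absolute constants. It is $\rho\min\{\delta,K\rho,1\}$, where $\delta$ bounds the failure of joint irreducibility. Volume fitting attains this rate and is exact when anchors exist.

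## 1 Introduction

Unlabeled datasets collected under different conditions often contain the same classes in different proportions. We observe $M$ such mixtures, with densities

$$q_m(x)=\sum_{k=1}^K\pi_{mk}\,p_k(x).$$

The class densities $p_k$ and the row-stochastic matrix $\Pi=(\pi_{mk})$ are unknown. The only supervision is the mixture from which each example came.

For two classes, the CWoLa theorem says that an optimal discriminator between two different mixtures is also optimal between the classes [2]. Bonnet-Guerrini, Ioannou-Nikolaides, Petersen and Piuri [1] give a multiclass version. They show that the mixture posterior $g^\star(x)=\mathbb P(m\mid x)$ takes values in a simplex with one vertex per class. If $\Pi$ has rank $K$ and each class has a region where it alone occurs, the vertices are the extreme points of the posterior cloud, and they determine the latent classes.

Deficient rank and missing anchors are two of the three failure modes listed in [1]. Either can destroy identifiability. We therefore ask for one classifier that is accurate under every latent model consistent with the mixtures. Our contributions, all for balanced accuracy and at the population level, are:

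- We prove that $r$ linearly independent mixtures of shared classes yield expected accuracy at least $\frac rK(1-75\varepsilon_r)$, where $\varepsilon_r$ is the supervised error on the $r$ worst classes. There is no assumption on anchors, scattering, class abundances or conditioning. An imperfect posterior or a shift in the class-conditionals adds an explicit error term (Theorem 1 and Corollary 1).
- For $r=K$, we bound the excess error of volume fitting and the error of its class densities. Both bounds vanish under anchors, so they contain the identifiability conclusion of [1] (Theorem 2).
- We show that the factor $r/K$ is exactly optimal and that the linear dependence on $\varepsilon_r$ is necessary for $r\ge2$. The full-rank bounds are optimal up to absolute constants for $K\ge3$ and Bayes error at most $1/10$ (Theorem 3).

## 2 Related Work

**Classification without Labels.** The closest work is [1]. De la Fuente and Thaler [3] obtain the same geometry, and Roberts et al. [4] earlier proved identifiability from the mixture posterior under the name latent label shift. All three assume anchors and full column rank. For two classes, balanced error can be minimized without knowing the proportions [5], which motivates our choice of loss.

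**Decontamination and mutual contamination.** Katz-Samuels, Blanchard and Scott [6] weaken anchors to joint irreducibility: every density in the span of the classes is a convex combination of them. Our parameter $\delta$ measures the failure of their condition. Kanamori, Hirose and Yamamoto [7] use marginal independence instead. Both demixing results need full column rank.

**Simplex geometry and volume criteria.** The estimator in Theorem 2 is the determinant criterion of Fu, Huang and Sidiropoulos [8]. They prove exact identifiability for finite matrices under the sufficiently scattered condition, including the case $M>K$. VolMinNet [9] uses a related criterion for label noise. Barbarino, Gillis and Saha [10] prove robustness of minimum-volume factorization under an expanded scattering condition. Theorem 2 needs no scattering, and its conclusion is correspondingly approximate.

**Tools.** Our whitening is Lewis's change of density [11, 12]. The random simplex is a projection determinantal process [13], and such processes have been used to seed nearest-center clustering [14]. Discarding a few bad directions is in the spirit of restricted invertibility [15]. Theorem 2 uses the maximal-volume exchange principle [16] and negative association [17]. The idea that two good clusterings must be close appears, for $k$-means, in [18].

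## 3 Multiclass CWoLa without Anchors or Full Rank

We address two questions. (Q1) *How much accuracy does a given collection of mixtures guarantee?* (Q2) *At full rank, how much is lost relative to supervised learning?*

**Setup and Assumptions.** The conditions of [1] are **(A1)** class-conditionals shared across mixtures, **(A2)** $\operatorname{rank}\Pi=K$, **(A3)** an anchor region of positive mass for each class, and **(A4)** uniform sampling of the mixtures. We keep the normalization A4, so the pooled density is $\mu=\frac1M\sum_mq_m$ and $g^\star=q/(M\mu)$. Let

$$r=\dim\operatorname{span}\{q_1,\dots,q_M\}.$$

This is also the dimension of the linear span of the posterior cloud. Under A1 we have $r\le K$, and A1–A3 imply $r=K$.

Write $P_k$ for the law with density $p_k$. The aligned balanced accuracy and error of $f:\mathcal X\to[K]$ are

$$\operatorname{Acc}(f)=\max_{\sigma}\frac1K\sum_{k=1}^KP_k\big(f=\sigma(k)\big),\qquad R(f)=1-\operatorname{Acc}(f),$$

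where $\sigma$ ranges over permutations. The Bayes error is $R^\star=1-\frac1K\int\max_kp_k$. For $j\le K$ define

$$\varepsilon_j=\inf_f\ \max_{|J|=j}\ \frac1j\sum_{k\in J}P_k(f\ne k).$$

These numbers describe the supervised problem only. We have $\varepsilon_K=R^\star$, while $\varepsilon_1$ is the optimal worst-class error. In general $\varepsilon_j\le\min\{\varepsilon_1,KR^\star/j\}$.

### 3.1 Random and extremal posterior simplices

The proofs of the following results are in Appendix A.

Call an integrable score $u:\mathcal X\to\mathbb R^r$ *isotropic* if

$$\mathbb E_\mu\!\left[\frac{u(X)u(X)^\top}{\|u(X)\|}\right]=I_r,$$

where the norm is Euclidean and the integrand is zero when $u=0$. By Lemma 1 below, some linear image $u=Bg^\star$ of the posterior is isotropic. Put $\Phi=u/\|u\|$, with a fixed unit vector as its value where $u=0$, and put $\nu=\mu\|u\|$. Draw $x_1,\dots,x_r$ from the joint probability density

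$$\frac1{r!}\det[\Phi(x_1),\dots,\Phi(x_r)]^2\prod_{i=1}^r\nu(x_i).\tag{1}$$

The *random simplex classifier* assigns each point to the nearest sampled direction:

$$f_u(x)=\arg\max_{i\le r}\,|\langle\Phi(x),\Phi(x_i)\rangle|.\tag{2}$$

**Theorem 1 (Rank Law).** *Under A1 and A4, for every isotropic $u=Bg^\star$ with values in $\mathbb R^r$,*

$$\mathbb E\operatorname{Acc}(f_u)\ \ge\ \frac rK\,(1-75\,\varepsilon_r).$$

*More generally, let $p_1,\dots,p_K$ and $\mu$ be any densities, let $1\le r\le K$ be any integer, and let $u:\mathcal X\to\mathbb R^r$ be isotropic. Then*

$$\mathbb E\operatorname{Acc}(f_u)\ge\frac rK\,(1-75\,\varepsilon_r-36\,\xi),\qquad \xi=\frac1r\inf_{z_1,\dots,z_K\in\mathbb R^r}\int\Big\|\mu u-\sum_kp_kz_k\Big\|.\tag{3}$$

The law of $f_u$ depends on observable quantities alone. The first bound therefore holds for every latent model that explains the mixtures, whatever its number of classes.

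We turn to Q2 and assume $r=K$. Let $\mathcal P$ be the set of probability densities in the span of the mixtures. Its elements are the functions $w^\top q$ with $w^\top\mathbf 1=1$ and $w^\top g^\star(X)\ge0$ almost surely. Thus the posterior cloud determines the admissible weights.

The set $\mathcal P$ is compact. *Volume fitting* chooses $\hat p_1,\dots,\hat p_K\in\mathcal P$ with the largest absolute determinant in a fixed basis of the span. It returns $\hat f=\arg\max_k\hat p_k$ and the real matrix $\hat\Pi$ with $q=\hat\Pi\hat p$. This is the same as minimizing $\det(\hat\Pi^\top\hat\Pi)$, as in [8]. Define

$$\delta=\max\Big\{\sum_k\max(-\gamma_k,0):\sum_k\gamma_kp_k\in\mathcal P\Big\},\qquad d(\hat p,p)=\min_\sigma\frac1K\sum_k\operatorname{TV}(\hat p_{\sigma(k)},p_k).$$

Joint irreducibility is the condition $\delta=0$. It follows from A3, since $\sum_l\gamma_lp_l=\gamma_kp_k$ on the anchor region of class $k$.

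**Theorem 2 (Recovery at Full Rank).** *Assume A1, A4 and $r=K$. Every solution of volume fitting satisfies*

$$R(\hat f)-R^\star\le360\,R^\star\min\{\delta,KR^\star,1\},\qquad d(\hat p,p)\le16\min\{\delta,R^\star\}.\tag{4}$$

*More precisely:*

*(i) $R(\hat f)\le31R^\star$ and $d(\hat p,p)\le16R^\star$.*

*(ii) If $\delta\le1/10$, then after relabeling, for all $k$ and $m$,*

$$\operatorname{TV}(\hat p_k,p_k)\le3\delta,\qquad\|\hat\Pi_{m,:}-\Pi_{m,:}\|_1\le15\delta,\qquad R(\hat f)\le\frac{R^\star}{1-6\delta}.$$

*(iii) If $\varepsilon_1<1/2$, then $\delta\le\varepsilon_1/(1-2\varepsilon_1)$.*

Under A1–A4, part (ii) recovers $\Pi$ and all the $p_k$ exactly, and hence the vertices and the latent posterior. This is the identifiability conclusion of [1, Theorem 3].

In the next theorem, a procedure may be randomized and may know $K$ and the mixture densities exactly.

**Theorem 3 (Minimax Optimality).** *Consider models satisfying A1 and A4.*

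*(i) Let $2\le r\le\min\{K,M\}$, $0\le\varepsilon<1-1/r$ and $\eta>0$. For every procedure there is a model of dimension $r$ with $\varepsilon_r\le\varepsilon$ on which its expected accuracy is at most $\frac rK(1-\varepsilon)+\eta$.*

*(ii) Let $M\ge K\ge3$, $\delta_0>0$ and $0<\rho\le1/10$. Over the models with $r=K$, $\delta\le\delta_0$ and $R^\star\le\rho$, every classification procedure $f$ and every density estimator $\tilde p$ satisfy*

$$\sup\mathbb E[R(f)-R^\star]\ge\frac\rho{32}\min\{\delta_0,K\rho,1\},\qquad\sup\mathbb E\,d(\tilde p,p)\ge\frac1{10}\min\{\delta_0,\rho\}.$$

**Geometric Intuition.** Whitening gives each direction of the posterior cloud one unit of weight, however rare or weakly enriched the responsible classes are. The determinant in (1) discourages two sampled points from sharing a direction. For disjoint classes, the sample therefore represents $r$ different classes.

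With overlap, whitening can greatly amplify the differences between nearly identical classes. The main step of the proof shows that these amplified differences occupy only $O(r\varepsilon_r)$ directions. The loss is proportional to that count and does not involve a condition number.

### 3.2 Practical Recovery and Limitations

The general form of Theorem 1 applies to a trained mixture classifier.

> **Algorithm 1: Random posterior simplex**
>
> **Input:** a classifier $g_\theta:\mathcal X\to\Delta^{M-1}$, the pooled law $\mu$, and a dimension $r$.
>
> 1. Choose an $r\times M$ matrix $W$ with orthonormal rows such that $Wg_\theta(X)$ spans $\mathbb R^r$.
> 2. Find $B$ such that $u=BWg_\theta$ is isotropic.
> 3. Draw $x_1,\dots,x_r$ from (1) and return the classifier (2).

**Corollary 1 (Imperfect Posteriors and Biased Mixtures).** *Assume A4, and replace A1 by $q_m=\sum_k\pi_{mk}p_{mk}$ with $\|p_{mk}-p_k\|_1\le\beta$. Let $g_\theta$ have excess cross-entropy $\mathcal E$. Let $r\le K$ and $\lambda=\min_{\|v\|=1}\mathbb E_\mu|v^\top Wg_\theta(X)|>0$. Then Algorithm 1 satisfies*

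$$\mathbb E\operatorname{Acc}(f_u)\ge\frac rK\left(1-75\,\varepsilon_r-\frac{36(\sqrt{2\mathcal E}+\beta)}{\lambda\sqrt r}\right).$$

On a finite feature space, step 2 can be approximated by the iteration of [12], and step 3 can be carried out by the sequential sampler of [13].

**Scope and Failure Modes.**

(i) Theorem 1 is informative only when $\varepsilon_r<1/75$. The factor $r/K$ is a worst case, and particular models may allow more.

(ii) Whitening and sampling use the pooled law. We do not analyze their finite-sample error, and we do not claim that volume fitting is efficient.

(iii) Balanced accuracy equals ordinary pooled accuracy when the pooled classes are equally frequent. Without a balance condition, pooled accuracy admits no comparable guarantee. On $\{1,2\}$, take $q_1=(\frac12,\frac12)$ and $q_2=(\frac12-t,\frac12+t)$ for small $t>0$. The classes may be the two point masses, with pooled Bayes error zero. They may also be $q_1$ and the point mass at $2$, with pooled Bayes error at most $t$. A constant classifier has error at least $(1-t)/2$ in the first model, and a nonconstant one has at least that error in the second.

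## 4 Discussion and conclusion

The mixture posterior remains useful when the latent model is not identifiable. For disjoint classes, $r$ independent mixtures guarantee balanced accuracy exactly $r/K$. Overlap reduces this guarantee by a fraction of order $\varepsilon_r$. At full rank, the cost of missing anchors relative to the Bayes error is controlled by $\delta$, and it vanishes as the worst supervised class error tends to zero.

The best coefficient of $\varepsilon_r$ in Theorem 1 remains open; our bounds place it between $1$ and $75$. Finite-sample rates and an empirical comparison with the procedures of [1] are also left open.

## A Proofs for Sec. 3

Integrals are with respect to a common dominating measure.

### A.1 Proof of Theorem 1 (Rank Law)

**Lemma 1 (Lewis [11]).** *If an integrable random vector $v\in\mathbb R^r$ is not almost surely contained in a proper subspace, then $Bv$ is isotropic for some invertible $B$.*

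*Proof.* The map $B\mapsto\mathbb E\|Bv\|$ is a norm on matrices. Hence $\mathbb E\|Bv\|-\log|\det B|$ attains its minimum at an invertible $B$. Put $u=Bv$. Differentiating along $(I+tH)B$ gives $\mathbb E[\langle u,Hu\rangle/\|u\|]=\operatorname{tr}H$ for every $H$, which is isotropy. ∎

Under A1 and A4 we have $\mu Bg^\star=B\Pi p/M$, so $\xi=0$. It therefore suffices to prove (3).

Write $\psi=\mu u=\nu\Phi$. Isotropy says

$$\int\nu\,\Phi\Phi^\top=I_r,\qquad\text{and hence}\qquad\int\nu=r.$$

Fix any classifier with cells $A_1,\dots,A_K$. Put $a_k=1-P_k(A_k)$, and let $a$ be the sum of the $r$ largest $a_k$. Fix any $z_1,\dots,z_K\in\mathbb R^r$, and put

$$\Delta=\int\Big\|\psi-\sum_kp_kz_k\Big\|.$$

We will prove

$$K\,\mathbb E\operatorname{Acc}(f_u)\ge r-75a-36\Delta.\tag{5}$$

Taking infima over the classifier and the $z_k$ then gives (3). We may assume $75a+36\Delta<r$, since otherwise (5) is trivial.

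For weights $\omega_k\ge0$ and unit vectors $e_k\in\mathbb R^r$, define

$$\nu_k=\min(\nu,\omega_kp_k)\mathbf 1_{A_k},\qquad U=r-\sum_k\int\nu_k,\qquad D=\sum_k\omega_k\int p_k\big(1-\langle e_k,\Phi\rangle\big).$$

Thus $U\ge0$ is the mass assigned to no class, and $D\ge0$ measures the spread of the classes around the directions $e_k$. The next two lemmas together prove (5).

**Lemma 2 (Sampling).** *For all such weights and directions, $K\,\mathbb E\operatorname{Acc}(f_u)\ge r-U-18D$.*

*Proof.* For bounded $h$, the Cauchy–Binet formula for integrals gives, under (1),

$$\mathbb E\prod_ih(x_i)=\det\int h\,\nu\,\Phi\Phi^\top.\tag{6}$$

Let $\theta(x,y)\in[0,\pi/2]$ be the angle between the lines through $\Phi(x)$ and $\Phi(y)$. It satisfies the triangle inequality. The sample is the projection determinantal process with kernel $\langle\Phi(x),\Phi(y)\rangle$ relative to $\nu$. Its one-point and two-point intensities are therefore [13]

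$$\nu(y)\qquad\text{and}\qquad\nu(y)\nu(y')\sin^2\theta(y,y').\tag{7}$$

For the analysis only, give each sampled point $x_i$, independently, the name $k$ with probability $\nu_k(x_i)/\nu(x_i)$. With the remaining probability it has no name. Match each name that occurs to one point carrying it. This matching is one-to-one, so

$$K\operatorname{Acc}(f_u)\ge\#\{\text{names that occur}\}-\sum_k\ \sum_{i\text{ named }k}P_k(f_u\ne i).\tag{8}$$

**Many names occur.** Put $E_k=\int\nu_k\Phi\Phi^\top$, so that $0\preceq E_k\preceq I$. By (6), name $k$ is absent with probability $\det(I-E_k)\le1-e_k^\top E_ke_k$. Using $1-t^2\le2(1-t)$ and $\nu_k\le\omega_kp_k$,

$$e_k^\top E_ke_k=\int\nu_k\langle e_k,\Phi\rangle^2\ge\int\nu_k-2\omega_k\int p_k\big(1-\langle e_k,\Phi\rangle\big).$$

The expected number of names is thus at least $r-U-2D$.

**Named points retain their class.** For every $x$,

$$\mathbf 1\{f_u(x)\ne i\}\le\mathbf 1\{\theta(x,x_i)>\tfrac\pi4\}+\sum_{j\ne i}\mathbf 1\{\theta(x,x_j)\le\theta(x,x_i)\le\tfrac\pi4\}.\tag{9}$$

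Fix $x,y$ and write $\theta=\theta(x,y)$. If $\theta>\pi/4$, then $1\le4\sin^2\theta$. Otherwise consider $Y=\{y':\theta(x,y')\le\theta\}$. Isotropy in the direction $\Phi(x)$ gives $\int_Y\nu\le1/\cos^2\theta$. Also $\theta(y,y')\le2\theta\le\pi/2$ on $Y$. Hence

$$\int_Y\nu(y')\sin^2\theta(y,y')\,dy'\le\frac{\sin^22\theta}{\cos^2\theta}=4\sin^2\theta.$$

Apply the two intensities in (7) to the two terms of (9). The expectation of the double sum in (8) is then at most

$$4\sum_k\iint\nu_k(y)p_k(x)\sin^2\theta(x,y)\le4\sum_k\omega_k\iint p_k(y)p_k(x)\big(1-\langle\Phi(x),\Phi(y)\rangle^2\big).$$

Put $m_k=\int p_k\Phi$. By Jensen's inequality, the last double integral is at most

$$1-\|m_k\|^4\le4(1-\|m_k\|)\le4(1-\langle e_k,m_k\rangle).$$

The double sum in (8) therefore has expectation at most $16D$, which completes the proof. ∎

**Lemma 3 (Pruning).** *If $75a+36\Delta<r$, there are weights and directions with $U+18D\le75a+36\Delta$.*

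*Proof.* Let $T$ be an orthogonal projection of $\mathbb R^r$ of rank $r-b$. Write $Tz_k=\omega_ke_k$ with $\omega_k\ge0$ and $\|e_k\|=1$. Put $\Omega=\sum_k\omega_k$ and $\Lambda=\sum_ka_k\omega_k$.

**Bounds valid for every projection.** Since $\nu\ge\|T\psi\|$, on $A_k$ we have

$$\nu\ge\omega_kp_k-\sum_{l\ne k}\omega_lp_l-\Big\|\psi-\sum_lp_lz_l\Big\|.$$

The right side is at most $\omega_kp_k$, so it is also a lower bound for $\nu_k$. Integrating over $A_k$ and summing gives

$$\sum_k\omega_k(1-2a_k)=\Omega-2\Lambda\le r-U+\Delta\le r+\Delta.\tag{10}$$

Isotropy also gives

$$r-b=\operatorname{tr}T=\int\langle T\psi,\Phi\rangle\le\sum_k\omega_k\int p_k\langle e_k,\Phi\rangle+\Delta=\Omega-D+\Delta.$$

Thus $U\le r-\Omega+2\Lambda+\Delta$ and $D\le\Omega-r+b+\Delta$. Together these yield

$$U+18D\le17(\Omega-r)+2\Lambda+18b+19\Delta.\tag{11}$$

**Choice of the projection.** To *remove* a class with $\omega_k>0$, replace the range of $T$ by the orthogonal complement of $Tz_k$ within that range. The rank falls by one, $\omega_k$ becomes zero, and no weight increases. Start with $T=I$ and perform two phases.

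1. While some class has $a_k>6/25$ and $\omega_k>0$, remove it.
2. While some class has $\omega_k>25/12$, remove it.

Let $b_1$ and $b_2$ count the removals in the two phases, so that $b=b_1+b_2\le r$.

Apply (10) at the end of the first phase. Every class with positive weight then has $1-2a_k\ge13/25$, so the terms of the sum are nonnegative and can only decrease afterwards. Each removal in the second phase deletes a term larger than $\frac{25}{12}\cdot\frac{13}{25}=\frac{13}{12}$. The final weights therefore satisfy

$$\frac{13}{25}\,\Omega\le\Omega-2\Lambda\le r+\Delta-\frac{13}{12}b_2.\tag{12}$$

Substitute the second inequality into (11). Since $17\cdot\frac{13}{12}>18$, the coefficient of $b_2$ is negative, and

$$U+18D\le18b_1+36\Lambda+36\Delta.\tag{13}$$

**Only the $r$ largest errors contribute.** Set $w_k=1$ for the classes removed in the first phase, and $w_k=\frac{12}{25}\omega_k$ for all others. Then $0\le w_k\le1$ and

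$$18b_1+36\Lambda\le75\sum_kw_ka_k.$$

The first phase removes at most $r$ classes, each with error above $6/25$, so $b_1\le25a/6$. By (12),

$$\sum_kw_k\le\frac{25a}6+\frac{12}{13}(r+\Delta)\le\frac{12r}{13}+\frac{75a+36\Delta}{18}\le r.$$

Weights in $[0,1]$ with sum at most $r$ satisfy $\sum_kw_ka_k\le a$. With (13), this proves the lemma, and Theorem 1 follows. ∎

**Proof of Corollary 1.** For every $w\in\mathbb R^r$, Cauchy–Schwarz and isotropy give

$$\lambda\|B^\top w\|\le\mathbb E_\mu|w^\top u|=\int\nu\,|\langle w,\Phi\rangle|\le\sqrt r\,\|w\|.$$

Hence $\|B\|\le\sqrt r/\lambda$. Choose $z_k=BW\Pi_{:,k}/M$ in (3). Then

$$r\xi\le\|B\|\left(\mathbb E_\mu\|g_\theta-g^\star\|_1+\frac1M\int\|q-\Pi p\|_1\right)\le\frac{\sqrt r}\lambda\big(\sqrt{2\mathcal E}+\beta\big).$$

The last step uses $\mathcal E=\mathbb E_\mu\operatorname{KL}(g^\star\|g_\theta)$ with the inequalities of Pinsker and Jensen. ∎

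### A.2 Proof of Theorem 2 (Recovery at Full Rank)

We need two lemmas. The first is the standard bound of the trace of a stochastic matrix by its rank.

**Lemma 4.** *If $h_1,\dots,h_n\in\mathcal P$, then $\int\max_ih_i\le K$.*

*Proof.* Partition $\mathcal X$ into sets $F_i$ on which $h_i$ is largest. The matrix $(\int_{F_j}h_i)_{ij}$ is row-stochastic and has rank at most $K$. It has at most $K$ nonzero eigenvalues, each of modulus at most one. Its trace is $\int\max_ih_i$. ∎

**Lemma 5.** *Let $C$ be a $K\times K$ row-stochastic matrix, and put $c=\min_\sigma\sum_j(1-C_{j\sigma(j)})$. Counting the empty minor as one,*

$$\sum_{|J|=|S|}|\det C_{J,S}|\le2^Ke^{-c/16}.$$

*Proof.* Throw $K$ balls independently, sending ball $j$ to bin $k$ with probability $C_{jk}$. Let $N_k$ be the loads and $Z$ the number of empty bins. For each $S$,

$$\sum_{|J|=|S|}|\det C_{J,S}|\le\sum_{|J|=|S|}\operatorname{per}C_{J,S}=\mathbb E\prod_{k\in S}N_k.$$

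The sum over $S$ is thus at most $\mathbb E\prod_k(1+N_k)$. For integers $n\ge1$ we have $1+n\le2^n(3/4)^{n-1}$. Since $\sum_k(N_k-1)_+=Z$, it follows that $\prod_k(1+N_k)\le2^K(3/4)^Z$.

The loads of independently thrown balls are negatively associated [17]. In particular, $\mathbb E\prod_kh_k(N_k)\le\prod_k\mathbb Eh_k(N_k)$ for nonnegative nondecreasing functions $h_k$. Hence

$$\mathbb E(3/4)^Z\le\prod_k\big(1-\tfrac14\mathbb P(N_k=0)\big)\le e^{-\mathbb EZ/4}.$$

It remains to show $\mathbb EZ\ge c/4$. For $v\in[0,1]^K$, put

$$F(v)=\prod_j(1-v_j)+\frac12\Big(\sum_jv_j-1\Big).$$

Let $m(v)=\max_jv_j$ if this exceeds $1/2$, and $m(v)=0$ otherwise. We claim $F(v)\ge(1-m(v))/4$. Since $F$ is affine in each coordinate, its minimum over a box occurs at a corner.

- On $[0,\frac12]^K$, a corner with $n$ nonzero entries has $F=2^{-n}+n/4-1/2\ge1/4$.
- Fix one coordinate at $m>1/2$ and let the others range over $[0,1]$. If they all vanish, $F=(1-m)/2$. At every other corner, $F\ge m/2\ge(1-m)/2$.

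This proves the claim. Summing over the columns of $C$ gives $\mathbb EZ\ge\frac14\sum_k(1-m(C_{:,k}))$. Entries above $1/2$ lie in distinct rows, so the column maxima that exceed $1/2$ extend to a permutation. The last sum is therefore at least $c$. ∎

**(i) Bounds in terms of the Bayes error.** Let $A_1,\dots,A_K$ be the Bayes partition, and put $a_k=1-P_k(A_k)$ and $a=\sum_ka_k=KR^\star$. Define the row-stochastic matrices

$$\Gamma_{jk}=\int_{A_k}p_j,\qquad C_{jk}=\int_{A_k}\hat p_j.$$

Write $p=H\hat p$, so that $\Gamma=HC$. For $|S|=|J|$, replacing $(\hat p_j)_{j\in J}$ by $(p_k)_{k\in S}$ multiplies the determinant of the tuple by $\pm\det H_{S,J}$. By maximality, every minor of $H$ has modulus at most one. Cauchy–Binet and Lemma 5 give

$$\sum_S|\det\Gamma_{S,S}|\le2^Ke^{-c/16}.\tag{14}$$

For a lower bound, put $S_0=\{k:a_k\le3/4\}$. By Gershgorin's theorem, the eigenvalues of $\Gamma_{S_0,S_0}$ have real parts in $[-\frac12,1]$. On this interval, concavity gives $\log_2(1+t)\ge1-\frac43(1-t)$. Using $|1+z|\ge1+\operatorname{Re}z$ for each eigenvalue $z$,

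$$\log_2|\det(I+\Gamma_{S_0,S_0})|\ge\sum_{k\in S_0}\big(1-\tfrac43a_k\big)\ge K-\tfrac43a.$$

This determinant equals $\sum_{S\subseteq S_0}\det\Gamma_{S,S}$. Comparison with (14) gives $c\le\frac{64\ln2}3a\le15a$.

Relabel $\hat p$ so that $\operatorname{tr}C=K-c$. By Lemma 4 applied to all $2K$ densities,

$$\sum_k\int\min(p_k,\hat p_k)\ge\sum_k\int_{A_k}\big(p_k+\hat p_k-\max(p_k,\hat p_k)\big)\ge(K-a)+(K-c)-K.$$

Hence $\sum_k\operatorname{TV}(p_k,\hat p_k)\le a+c\le16a$. The classifier $\hat f$ is Bayes-optimal for $\hat p$, so its class errors under $\hat p$ sum to at most $c$. Under $p$ they sum to at most $c+(a+c)\le31a$.

**(ii) Bounds in terms of $\delta$.** Write $\hat p=Gp$. Each row of $G$ sums to one and has negative mass at most $\delta$, so its $\ell_1$ norm is at most $1+2\delta$.

Choose a maximal family of entries of $G$ that are at least $1-2\delta$ and lie in distinct rows and columns. Relabel so that they are $G_{kk}$ for $k\in S$, and put $J=[K]\setminus S$. Every entry of $G_{J,J}$ lies in $[-\delta,1-2\delta)$, and so has modulus less than $1-2\delta$. For $k\in S$, the assumption $\delta\le1/10$ gives

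$$\sum_{l\ne k}|G_{kl}|\le4\delta\le G_{kk}/2.$$

In particular, $G_{S,S}$ is invertible.

Suppose that $J$ is nonempty. Let $Y=G_{S,S}^{-1}G_{S,J}$, and let $y$ be its largest row $\ell_1$ norm, with $y=0$ if $S$ is empty. The equations

$$G_{kk}Y_{k,:}=G_{k,J}-\sum_{l\in S\setminus\{k\}}G_{kl}Y_{l,:}$$

give $y\le\frac12\max(1,y)$, so $y\le1/2$. Row $j$ of the Schur complement $G_{J,J}-G_{J,S}Y$ therefore has Euclidean norm at most

$$\|G_{j,J}\|_2+\tfrac12\|G_{j,S}\|_1\le\tfrac12\big(\|G_{j,J}\|_\infty+\|G_{j,J}\|_1+\|G_{j,S}\|_1\big)<1.$$

Hadamard's inequality yields $|\det G|<|\det G_{S,S}|$. But the tuple consisting of $\hat p_k$ for $k\in S$ and $p_j$ for $j\in J$ has determinant $\det G_{S,S}$ in the basis $p$. This contradicts maximality, so $J$ is empty.

Each row of $G-I$ now sums to zero and has negative mass at most $3\delta$. Consequently

$$\operatorname{TV}(\hat p_k,p_k)\le3\delta,\qquad|\hat p_k(x)-p_k(x)|\le3\delta\max_lp_l(x).$$

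In the maximum row-sum norm, $\|G-I\|\le6\delta$, so $\|G^{-1}-I\|\le6\delta/(1-6\delta)\le15\delta$. Since $\hat\Pi=\Pi G^{-1}$ and $\Pi$ is row-stochastic, the bound on $\hat\Pi$ follows.

Finally, suppose that $\hat f(x)=j$ while the Bayes label is $k\ne j$. The pointwise bound and $\hat p_j(x)\ge\hat p_k(x)$ give $p_j(x)\ge(1-6\delta)p_k(x)$. Hence

$$\sum_{l\ne j}p_l(x)\le\frac1{1-6\delta}\sum_{l\ne k}p_l(x).$$

This also holds when $j=k$. Integration proves the bound on $R(\hat f)$.

**(iii) Small class errors imply small $\delta$.** Take a classifier whose class errors are all at most $\eta<1/2$. Let $\sum_k\gamma_kp_k\in\mathcal P$, and let $t$ be the negative mass of $\gamma$. Integrate this density over the union of the cells with $\gamma_k<0$. This gives $0\le(1+t)\eta-t(1-\eta)$, so $t\le\eta/(1-2\eta)$. Now let $\eta$ decrease to $\varepsilon_1$.

**Derivation of (4).** Put $\tau=\min\{\delta,KR^\star,1\}$. If $\tau\ge1/12$, part (i) bounds the excess error by $30R^\star\le360R^\star\tau$. If $\tau<1/12$, then either $\delta=\tau$ or $\varepsilon_1\le KR^\star=\tau$. Using (iii) in the second case, we get $\delta\le6\tau/5<1/10$. Part (ii) then bounds the excess error by $15\delta R^\star\le18R^\star\tau$. The density bound follows from (i), (ii), and $d\le1<10\delta$ when $\delta>1/10$. ∎

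### A.3 Proof of Theorem 3 (Minimax Optimality)

In each construction the competing models have identical mixtures, so a procedure has the same output law in all of them. It suffices to bound the performance of each fixed output, averaged over the models.

**(i) The rank law.** Put $L=K-r+1$. Let $\mathcal X$ consist of $r$ disjoint regions. The first $r-1$ are single points, and the last is $[L]^n$. For $m\le r$, let $q_m$ give mass $1-\varepsilon$ to region $m$ and mass $\varepsilon/(r-1)$ to each other region, uniformly within regions. These densities are linearly independent because $1-\varepsilon>\varepsilon/(r-1)$. Repeat some of them if $M>r$.

For $i\in[n]$, model $i$ has the classes $q_1,\dots,q_{r-1}$ and $L$ further classes indexed by $c\in[L]$. The class indexed by $c$ is obtained from $q_r$ by spreading its mass on the last region uniformly over the slice $\{x_i=c\}$. These $L$ classes average to $q_r$, so every model explains the same mixtures. Reporting the region, and within the last region the slice, has error $\varepsilon$ on every class. Thus $\varepsilon_r\le\varepsilon$.

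Fix a classifier with cells $F_1,\dots,F_K$. Put $\chi_{ic}=L\mathbf 1\{x_i=c\}-1$, and use the inner product of the uniform law on $[L]^n$. In model $i$,

$$K\operatorname{Acc}\le\sum_j\max_kP_k(F_j)\le\int\max_mq_m+\sum_{j,c}|\langle\mathbf 1_{F_j},\chi_{ic}\rangle|.$$

The integral equals $r(1-\varepsilon)$. For fixed $c$, the functions $\chi_{1c},\dots,\chi_{nc}$ are orthogonal with squared norm $L-1$. By Bessel's inequality and Cauchy–Schwarz, the average over $i$ of each term in the last sum is at most $\sqrt{K/n}$. The average accuracy is therefore at most $\frac rK(1-\varepsilon)+K\sqrt{K/n}$. Take $n$ large.

**(ii) Full rank.** Fix $n\le\lfloor K/3\rfloor$ and $s,t\in[0,1/4]$. Take $n$ disjoint blocks, each with four points $x_0,x_1,x_2,x_3$ and three base densities

$$b_1=(1-s)\mathbf 1_{x_1}+s\mathbf 1_{x_0},\qquad b_2=(1-s)\mathbf 1_{x_2}+s\mathbf 1_{x_0},\qquad b_3=\mathbf 1_{x_3}.$$

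Add $K-3n$ point masses on new points, giving $K$ base densities in all. These extra point masses are classes in both of our models. In each block, the three classes of the two models are

$$\big((1-t)b_1+tb_3,\ b_2,\ b_3\big)\qquad\text{and}\qquad\big(b_1,\ (1-t)b_2+tb_3,\ b_3\big).$$

Index all the base densities by $[K]$, and take $q_m=(b_m+\sum_kb_k)/(K+1)$ for $m\le K$, with repetitions if $M>K$. These mixtures span a space of dimension $K$. Within a block, base weights $(\lambda_1,\lambda_2,\lambda_3)$ correspond in the first model to the class weights

$$\Big(\frac{\lambda_1}{1-t},\ \lambda_2,\ \lambda_3-\frac{t\lambda_1}{1-t}\Big).$$

They are nonnegative because $\lambda_1\le2\lambda_3$ and $t\le1/4$. The second model is symmetric, so both explain the mixtures.

The base densities have anchors, so $\mathcal P$ is their convex hull. It follows that $\delta\le t/(1-t)$ in both models. Summing the largest class density over the points gives $R^\star=n(s+t-st)/K$.

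*Excess error.* Choose

$$n=\lceil2K\rho\rceil,\qquad s=\frac{K\rho}{2n},\qquad t=\frac18\min\{\delta_0,K\rho,1\}.$$

We have $n\le\lfloor K/3\rfloor$ because $2K\rho\le K/5\le\lfloor K/3\rfloor$. Also $s\le1/4$. If $2K\rho\le1$ then $s=K\rho/2$, and otherwise $s\ge1/8$, so $t\le s$ in both cases. Thus $R^\star\le2ns/K=\rho$ and $\delta\le\delta_0$.

After optimal alignment, $K(R(f)-R^\star)$ is the sum over points of the largest class density minus that of the predicted class. At each of $x_0,x_1,x_2$, the Bayes label is unique and any other label costs at least $st$. Avoiding this cost in the first model requires $f(x_0)=f(x_2)\ne f(x_1)$. Avoiding it in the second requires $f(x_0)=f(x_1)$. Every block therefore costs at least $st$ in one of the two models, whichever alignments are used. The average excess error is at least

$$\frac{nst}{2K}=\frac\rho{32}\min\{\delta_0,K\rho,1\}.$$

*Class densities.* Choose $n=\lfloor K/3\rfloor$, $s=0$ and $t=\frac12\min\{\delta_0,\rho\}$. Again $R^\star\le\rho$ and $\delta\le\delta_0$. In each block, the first two classes of the first model are at total variation distance at least $t$ from every class of the second. The two models are thus at distance at least $2nt/K$ in $d$. By the triangle inequality, every estimate has average loss at least $nt/K\ge\frac1{10}\min\{\delta_0,\rho\}$. ∎
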